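# HILA: Lazy Aggregation That Competes with the Best Upload Schedule in Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lazily aggregated methods such as LAG and CADA let each of $M$ workers skip uploads that look unimportant. Their theory does not say whether the right uploads are skipped. This paper gives an online rule, HILA, that keeps the server's aggregate gradient accurate and competes with the best upload schedule chosen in hindsight. On every gradient sequence, its expected number of uploads is at most $O(\log\log M)$ times that of the best schedule, plus a polylogarithmic number per iteration. The sequence may depend on the rule's past outputs, as it does under Adam. The factor $\log\log M$ is optimal among all protocols. HILA is also within polylogarithmic factors of every randomized protocol that is told in advance how far each gradient will move. Finally, we show that the CADA2 rule can fail on a one-dimensional convex problem, whereas Adam with HILA converges with linear speedup.

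## 1 Introduction

Adaptive gradient methods are backed by a guarantee in hindsight. Without knowing the gradients in advance, AdaGrad matches the regret bound of the best diagonal preconditioner for the sequence it meets [8]. Adam and AMSGrad [13, 17] build on this idea.

In distributed learning, a server and $M$ workers solve
$$\min_{\theta\in\mathbb R^p}\ \mathcal L(\theta)=\frac1M\sum_{m=1}^M\mathcal L_m(\theta),\qquad \mathcal L_m(\theta)=\mathbb E\,\ell(\theta;\xi_m),\tag{1}$$
and uploads often cost much more than broadcasts. Chen, Guo, Sun and Yin [4] proposed making Adam adaptive in its communication too. In their method, CADA, a worker uploads when its gradient has changed enough. Otherwise the server reuses a stale copy.

Which workers matter, and when, varies from run to run. A guarantee comparable to AdaGrad's would therefore have to answer the following question.

*Can workers who see only their own past upload nearly as little as a scheduler who sees every worker's future?*

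We show that they can, and we determine the optimal loss factor.

### 1.1 Related work

The closest results come from two areas.

#### 1.1.1 Communication-efficient optimization

**Lazy aggregation.** LAG [3] introduced triggered uploads with exact gradients. LASG [5] and CADA [4] use same-sample gradient differences for stochastic problems. The 3PC framework [18] sharpened the convergence rates of lazy aggregation. These works do not compare the uploads with the best schedule for the run.

**Client sampling.** Sampling clients according to their update norms minimizes the variance in a single round [6]. Variance-reduced sampling finds an $\varepsilon$-stationary point with $O(M+\sqrt M/\varepsilon^2)$ component gradients [14], which is optimal in the worst case [16]. See [12, 21] for federated methods. Our main guarantees concern individual runs.

#### 1.1.2 Distributed tracking

**Worst-case bounds.** Randomization saves a factor $\sqrt M$ in tracking a distributed counter [11], even for adaptive inputs [22]. Bounds for nonmonotone counters in terms of their variability appear in [10].

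**Competitive bounds.** Adaptive filters [15] divide an error budget among sites heuristically. Yi and Zhang [23] gave competitive algorithms for one observer, and Tang, Li and Tao [20] studied networks of observers. We know of no earlier tight ratio for $M$ workers sharing an error budget.

### 1.2 Our approach

We separate aggregation from optimization. At iteration $k=0,\dots,K-1$, worker $m$ holds a vector $g_m^k\in\mathbb R^p$, such as its gradient or a local estimate of it. These vectors may depend arbitrarily on earlier messages and coins, and on fresh samples. Norms are Euclidean and $M\ge4$.

A *protocol* makes finitely many exchanges per iteration. In each exchange the server broadcasts, and every worker either uploads or stays silent. Only uploads are charged, and $U$ denotes their total number. A protocol is **$\delta$-accurate** if, for every input and every $k$, its output $\nabla^k$ satisfies
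$$\mathbb E\|\nabla^k-\bar g^k\|^2\le\delta^2,\qquad \bar g^k:=\frac1M\sum_m g_m^k.\tag{2}$$

A *schedule* is a set of uploads $(m,k)$ that includes $(m,0)$ for all $m$. Let $\hat g_m^k$ be the latest vector of worker $m$ uploaded by iteration $k$. The schedule is **$\delta$-valid** if
$$\frac1M\sum_m\|g_m^k-\hat g_m^k\|\le\delta\quad\text{for all }k.\tag{3}$$
A LAG-type test with threshold $\delta$ enforces (3) term by term. A valid schedule can also move the error budget freely among workers, knowing the whole sequence. Let $U^\star$ be the smallest size of a valid schedule.

Our rule, **HI**ndsight-competitive **L**azy **A**ggregation (**HILA**), tests innovations at several time scales. It uses threshold sampling [9], dyadic sums [1, 2], and the subtraction of already transmitted values, as in error feedback [19]. The new ingredient is to restart this subtraction at doubly exponential time scales. Our contributions are as follows.

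**c1)** HILA is $\delta$-accurate and satisfies
$$\mathbb EU=O(\log\log M)\cdot\big(\mathbb EU^\star+K\log M\big).$$
No protocol improves the factor $\log\log M$, even with polylogarithmically larger error and additive term.

**c2)** HILA is within a factor $O(\log^4M)$, up to an additive $O(M+K\log^3M)$, of every protocol tailored to the oscillations of the actual sequence.

**c3)** We give a counterexample to the nonconvex convergence theorem of [4]. We then prove convergence with linear speedup for the same server update driven by HILA.

## 2 HILA: Hindsight-Competitive Lazy Aggregation

We first describe two obstacles caused by stochastic gradients, and then develop the rule. All proofs are in the supplementary materials.

### 2.1 The limits of testing stochastic gradients

The server update of [4] is
$$\begin{aligned}h^{k+1}&=\beta_1h^k+(1-\beta_1)\nabla^k,\\ \hat v^{k+1}&=\max\{\hat v^k,\ \beta_2\hat v^k+(1-\beta_2)(\nabla^k)^2\},\\ \theta^{k+1}&=\theta^k-\alpha(\epsilon_0+\hat v^{k+1})^{-1/2}h^{k+1},\end{aligned}\tag{4}$$
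with entrywise operations, $\hat v^0=0$, $\epsilon_0>0$ and $\beta_1,\beta_2\in(0,1)$. In CADA2, a worker whose stored gradient has age $\tau$ uploads if $\tau\ge D$ or
$$\|\nabla\ell(\theta^k;\xi^k)-\nabla\ell(\theta^{k-\tau};\xi^k)\|^2>\frac{c}{d_{\max}}\sum_{d=1}^{d_{\max}}\|\theta^{k+1-d}-\theta^{k-d}\|^2.\tag{5}$$
The sample that fires the test is the one uploaded. This favors samples with high curvature. Both sides of (5) scale as $\alpha^2$, so small steps do not remove the bias.

**Proposition 1 (selection bias).** *Let $D=2$, $d_{\max}=1$, $c>0$ and $\alpha=\eta/\sqrt K$ with $\eta>0$ fixed. There is a smooth convex problem with one worker, $p=1$, and bounded unbiased stochastic gradients, on which CADA2 satisfies*
$$\liminf_{K\to\infty}\frac1K\sum_{k<K}\mathbb E|\nabla\mathcal L(\theta^k)|^2\ge\frac1{16}.$$

The proof in [4] treats the stored sample as unbiased, although it was selected by (5). The motivation for same-sample differences is nevertheless sound. Without them, every rule pays for noise even when the true gradient never moves. Throughout, $e$ is a fixed unit vector.

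**Proposition 2 (noise floor).** *Let $\sigma^2\le M\delta^2$. Consider a protocol that is $\delta$-accurate, or that estimates $\mathbb E\bar g^k$ with mean squared error at most $\delta^2$ whenever the $g_m^k$ are independent and bounded by $\sigma$. If the $g_m^k$ are independent and uniform on $\{\pm\sigma e\}$, then in each iteration at least $2^{-12}\sigma^2/\delta^2-1$ workers upload in expectation.*

We will therefore use same-sample differences to *form* the vectors $g_m^k$. Selection bias is removed by weighting each selected vector by its inverse selection probability.

### 2.2 Algorithm development of HILA

Let $J=\lceil\log_2M\rceil$. All workers upload whenever $2^J$ divides $k$, which costs at most $M+K$ uploads in total.

Every other $k$ is an odd multiple of $2^j$ for a unique $j<J$. We call $j$ the **level** of $k$ and $I_k=(k-2^j,k]$ its **block**. Blocks are nested or disjoint, and blocks of one level are disjoint.

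The **tier** of level $j$ is $0$ if $j=0$. Otherwise it is the largest power of two not exceeding $j$. The number of tiers is
$$Q\le2+\log_2J=O(\log\log M).$$

Let $r_m^k$ be the sum of the vectors that worker $m$ uploaded at iterations in $(k-2^j,k)$ of the same tier as $k$. Its **innovation** is
$$y_m^k=\frac{g_m^k-g_m^{k-2^j}}M-r_m^k.\tag{6}$$

In a **poll** with threshold $\tau$, each worker is selected independently with probability $\min\{1,\|y_m^k\|/\tau\}$, using fresh coins broadcast by the server. A worker uploads $y_m^k$ the first time it is selected in iteration $k$. In later polls of that iteration, the server can work out that worker's selection itself.

> **Algorithm 1: HILA at iteration $k$, with tolerance $\delta$**
>
> 1. If $2^J$ divides $k$, collect all $g_m^k$ and return $\nabla^k=\bar g^k$.
> 2. Each worker forms $y_m^k$ by (6).
> 3. For $i=0,1,\dots$, poll with $\tau_i=2^{-i}\delta/\sqrt{8J}$. Stop at the first index $i^*$ for which fewer than $4^{i^*}$ workers are selected.
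> 4. Poll once more with $\tau_{i^*}$. Summing over the workers selected in this last poll, set $X^k=\sum_m y_m^k\max\{1,\tau_{i^*}/\|y_m^k\|\}$.
> 5. Return $\nabla^k=\nabla^{k-2^j}+\sum_m r_m^k+X^k$.

**The rationale of the tiers.** Without $r_m^k$, one large gradient change could be uploaded at all $J$ levels. Subtracting earlier uploads prevents this, but the remaining small changes no longer telescope. A block made of $s$ pieces can leave small changes of total norm $O(s\delta)$, and sampling them costs about $s^2$ uploads. This is affordable while $s^2$ is at most the block length. The length of the pieces can therefore be squared from one tier to the next, and $O(\log\log M)$ tiers suffice.

**Computational and memory cost.** Each upload is one vector, and a worker uploads at most once per iteration. Each party stores $O(\log M)$ snapshots and running sums. An iteration takes at most $J/2+3$ polls and no extra gradient evaluations. The rule needs only $M$ and $\delta$.

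## 3 Analysis of HILA

The aggregation results need no assumption on the losses.

### 3.1 Key steps of the analysis

We begin with a single iteration in which polls are held. Let $U_k$ be its number of uploads, and let $U_k(A)$ count those made by a set $A$ of workers. Write $\mathbb E_k$ for expectation given everything before its first poll.

**Lemma 1.** *We have $\mathbb E_kX^k=\sum_my_m^k$ and $\mathbb E_k\|X^k-\sum_my_m^k\|^2\le\delta^2/J$. For every $A$ fixed before the polls and every $\lambda>0$,*
$$\mathbb E_kU_k(A)\le\lambda\Big(\frac{\mathbb E_kU_k}2+\frac18\Big)+\frac{144J}{\lambda\delta^2}\Big(\sum_{m\in A}\|y_m^k\|\Big)^2.\tag{7}$$

So workers with small total innovation account for only a fraction of the uploads. The next lemma charges the others.

A **cell** of tier $t$ is an interval $c=(a,b]$ with $2^t\mid a$ and $b=a+2^t<K$. Write $x_m^c=(g_m^b-g_m^a)/M$.

**Lemma 2.** *For each cell $c=(a,b]$ of each tier, let $S_c$ be a set of workers determined before the polls of iteration $b$. Let $T_c=\sum_{m\notin S_c}\|x_m^c\|$. If $\mathbb ET_c^2\le\chi^2\delta^2$ for all $c$, where $\chi\ge1$, then*
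$$\mathbb EU\le M+2\,\mathbb E\sum_c|S_c|+290\chi^2QJK.$$

For lower bounds, we must allow for messages of any length and for information conveyed by silence.

**Lemma 3.** *Let some workers each hold a private sign $s_m$, with weights $a_m\ge0$ such that $\sum a_m^2\le\rho^2$. Let $\omega$ collect all coins and all other data, and be independent of the signs. Suppose a function $Z$ of $\omega$ and the transcript satisfies $\mathbb E(Z-\sum a_ms_m)^2\le\rho^2$ whenever the signs are i.i.d., with any mean.*

*Then, under uniform signs, the expected number of these workers that upload after their data begin to depend on their sign is at least*
$$2^{-10}\Big(\sum a_m/\rho\Big)^2-1.$$

### 3.2 Main results

The first two theorems determine the competitive ratio.

**Theorem 1 (upper bound).** *HILA is $\delta$-accurate. On every sequence, including adaptively generated ones,*
$$\mathbb EU\le2Q\,\mathbb EU^\star+1160\,QJK.$$

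**Theorem 2 (lower bound).** *There is a universal $c_0>0$ such that the following holds for all large $M$ and all integers $1\le A\le e^{\sqrt{\ln M}}$. For every $A\delta$-accurate protocol, there is a fixed scalar sequence on which*
$$\mathbb EU\ge c_0\log\log M\cdot(U^\star+AK).$$
*Here $U^\star$ refers to $\delta$-valid schedules.*

With a polylogarithmic allowance per iteration, the optimal ratio is thus $\Theta(\log\log M)$. It depends on neither the horizon nor the dimension. Section F shows that an additive $\Omega(K)$ is unavoidable, and that (3) cannot be relaxed to a bound on the norm of the average error.

Schedules cannot reweight or extrapolate gradients, so we next compare with arbitrary protocols. Define the oscillation
$$\operatorname{osc}_m(k,l)=\max_{k\le i\le i'\le l}\|g_m^{i'}-g_m^i\|.$$
Let $\mathcal D(g)$ contain all sequences $f$ with $f^0=g^0$ and $\|f_m^l-f_m^k\|\le\operatorname{osc}_m(k,l)$ for all $m$ and $k<l$. It contains $g$ itself.

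Let $\mathrm{OPT}(g)$ be the infimum of the worst-case expected number of uploads on $\mathcal D(g)$, over protocols that satisfy (2) on $\mathcal D(g)$. These protocols may be designed for $g$ and may fail elsewhere. The following quantity characterizes $\mathrm{OPT}(g)$:
$$\mathcal C(g)=\sum_{k:\,2^J\nmid k}\nu(a^k),\qquad \nu(a)=\min_{S}\Big\{|S|+\Big(\sum_{m\notin S}\frac{a_m}\delta\Big)^2\Big\}.$$
Here $a_m^k=\|g_m^k-g_m^{k-2^j}\|/M$, and $j$ is the level of $k$.

**Theorem 3 (arbitrary protocols).** *HILA satisfies*
$$\mathbb EU\le M+2K+288J^3\,\mathbb E\,\mathcal C(g).$$
*Every sequence $g$ satisfies $\mathcal C(g)\le2^{19}\big(J\cdot\mathrm{OPT}(g)+K\big)$.*

As with AdaGrad, Theorems 1 and 3 evaluate the comparator on the realized sequence. Under strong convexity, it may instead follow its own trajectory.

**Theorem 4 (strongly convex).** *Let each $\mathcal L_m$ be $L$-smooth and let $\mathcal L$ be $\mu$-strongly convex. Run $\theta^{k+1}=\theta^k-\alpha\nabla^k$ with $0<\alpha\le1/L$, using HILA on $g_m^k=\nabla\mathcal L_m(\theta^k)$. Let $\mathcal S$ be any schedule that is $\delta$-valid along its own lazy gradient descent run, with the same $\theta^0$ and $\alpha$. Then both runs stay within $\delta/\mu$ of gradient descent in root mean square, and*
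$$\mathbb EU\le2Q|\mathcal S|+O\big((L/\mu)^2QJK\big).$$

We finally return to Adam with stochastic gradients.

**Assumption 1.** *Samples are independent, $\nabla\ell(\theta;\xi_m)$ is unbiased with norm at most $\sigma$, and $0<\Delta:=\mathcal L(\theta^0)-\inf\mathcal L<\infty$. For every $m$,*
$$\mathbb E\|\nabla\ell(\theta;\xi_m)-\nabla\ell(\theta';\xi_m)\|^2\le L^2\|\theta-\theta'\|^2.$$

Given $\varepsilon>0$, set $B=\lceil\sigma/(M\varepsilon)\rceil$ and $\gamma=1/(MB)$. Let $g_m^0$ average $\lceil\sigma^2/(M\varepsilon^2)\rceil$ sample gradients. With a fresh minibatch $\xi_m^k$ of size $B$, each worker runs the recursion of [7]:
$$g_m^k=\nabla\ell(\theta^k;\xi_m^k)+(1-\gamma)\big(g_m^{k-1}-\nabla\ell(\theta^{k-1};\xi_m^k)\big).\tag{8}$$
Run HILA with $\delta=\varepsilon$. In (4), replace $\nabla^k$ by its projection $\tilde\nabla^k$ onto the ball of radius $\sigma$, and set $h^0=\tilde\nabla^0$.

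**Theorem 5 (nonconvex).** *Under Assumption 1, take $\alpha=(1-\beta_1)\sqrt{\epsilon_0}/(8L)$ and $K=\lceil L\Delta/\varepsilon^2\rceil$. Then*
$$\frac1K\sum_{k<K}\mathbb E\|\nabla\mathcal L(\theta^k)\|^2=O(\varepsilon^2),\qquad \mathbb EU=O\big((M+\sqrt MK)\log^4M\big).$$
*Each worker uses $O\big(K+\frac{\sigma K}{M\varepsilon}+\frac{\sigma^2}{M\varepsilon^2}\big)$ samples. The constants depend only on $\beta_1$ and $\sigma^2/\epsilon_0$.*

Both noise terms have linear speedup. The order $\sqrt MK$ is familiar from [14]. HILA retains it up to logarithms, while Theorems 1 and 3 apply to the same run.

## 4 Examples

We report no experiments. Three sequences illustrate the bounds, with $\tilde O$ hiding powers of $\log M$.

**Flicker.** A quarter of the workers alternate between $0$ and $4\delta e$, and the rest are constant. A threshold test at $\delta$ makes $\Omega(MK)$ uploads. Since $U^\star=M$, HILA makes $\tilde O(M+K)$.

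**Bursts.** In each iteration, one unpredictable worker makes an arbitrarily large jump. Since $U^\star\le M+K$, HILA again makes $\tilde O(M+K)$ uploads, whatever the jump sizes.

**Steady drift.** Every vector advances by $\delta$ per iteration along a line. A valid schedule must keep half of the stored vectors at age at most one, so $U^\star=\Omega(MK)$. However,
$$\mathcal C(g)\le\sum_jK2^{-j}\min\{M,4^j\}=O(\sqrt MK).$$
For $K\ge\sqrt M$, HILA beats every schedule by a factor $\sqrt M$, up to logarithms.

## 5 Conclusions

Communication can be adaptive in the hindsight sense in which learning rates are. Knowing every worker's future gives a scheduler only a $\Theta(\log\log M)$ advantage, beyond a polylogarithmic number of uploads per iteration. Our lower bounds concern protocols that maintain an accurate aggregate gradient, and do not cover every possible optimizer. The optimal power of $\log M$ in Theorem 3 remains open, as does the ratio achievable with one exchange per iteration.

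# Supplementary materials

We prove the lemmas, then the theorems, and finally the claims about stochastic tests.

## A Supporting lemmas

### A.1 Proof of Lemma 1

Write $a_m=\|y_m^k\|$, $N_i=\sum_m\min\{1,a_m/\tau_i\}$ and $z_i=N_i/4^i$. Given step 3, the estimate $X^k$ is unbiased, with variance at most
$$\sum_{m:\,a_m<\tau_{i^*}}a_m\tau_{i^*}\le\tau_{i^*}^2N_{i^*}=\frac{\delta^2}{8J}z_{i^*}.$$

Since $N_{i+1}\le2N_i$, we have $z_{i+1}\le z_i/2$. If $z_i>4$, stopping at $i$ requires fewer than $N_i/4$ selections. By the Chernoff bound, this has probability at most $e^{-9N_i/32}\le e^{-z_i/4}$. The function $ze^{-z/4}$ decreases for $z\ge4$, so
$$\mathbb E_kz_{i^*}\le4+\sum_{n\ge0}4\cdot2^ne^{-2^n}<8.$$
This proves the variance bound.

Let $T=\sum_{m\in A}a_m$. A poll with threshold $\tau$ selects at most $T/\tau$ workers of $A$ in expectation. Whether it is held is decided before its coins are drawn. Summing over the polls gives
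$$\mathbb E_kU_k(A)\le3\sqrt{8J}\,\frac T\delta\,\mathbb E_k2^{i^*}\le\frac\lambda8\mathbb E_k4^{i^*}+\frac{144JT^2}{\lambda\delta^2}.$$
If $i^*\ge1$, poll $i^*-1$ selected at least $4^{i^*-1}$ workers, and all of them have uploaded. Thus $4^{i^*}\le4U_k+1$ always, and (7) follows. ∎

### A.2 Proof of Lemma 2

A block of level $j$ and tier $t$ consists of $s_k=2^{j-t}$ cells of tier $t$. Call such a cell *settled* for worker $m$ once $m$ has uploaded at an iteration of tier $t$ whose block contains it.

By induction on $k$, the vector $y_m^k$ is the sum of $x_m^c$ over the unsettled cells of $I_k$. Indeed, every earlier block meeting $I_k$ lies inside it. The uploads subtracted in (6) therefore cover each settled cell exactly once.

Let $A_k$ contain the workers $m$ having no unsettled cell $c$ of $I_k$ with $m\in S_c$. This set is determined before the polls, and
$$\sum_{m\in A_k}\|y_m^k\|\le\sum_{c\subset I_k}T_c,$$
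where the sum is over the $s_k$ cells of the block. By Minkowski's inequality, its second moment is at most $s_k^2\chi^2\delta^2$.

An upload from outside $A_k$ settles a pair $(m,c)$ with $m\in S_c$, and each pair is settled at most once. Put $U'=\sum_kU_k$. Summing (7) with $\lambda=1$ gives
$$\mathbb EU'\le\mathbb E\sum_c|S_c|+\frac{\mathbb EU'}2+\frac K8+144J\chi^2\sum_ks_k^2.$$

There are at most $K2^{-j}$ blocks of level $j$. Tier $0$ contributes at most $K$ to $\sum_ks_k^2$. Each tier $t\ge1$ contributes at most
$$\sum_{j=t}^{2t-1}K2^{-j}4^{j-t}\le K.$$
Hence $\sum_ks_k^2\le QK$. Rearranging and using $U\le U'+M+K$ proves the lemma. ∎

### A.3 Proof of Lemma 3

Let $N=(\sum a_m/\rho)^2$. We may assume $N\ge2^{10}$, so that $\zeta:=16/\sqrt N\le1/2$. Let $P_0$ and $P_\zeta$ be the laws of $\omega$ and the transcript under i.i.d. signs of mean $0$ and $\zeta$.

In root mean square, $Z$ is within $2\rho$ of $0$ under $P_0$, and within $2\rho$ of $16\rho$ under $P_\zeta$. By Chebyshev's inequality, the event $\{Z<8\rho\}$ has probability at least $15/16$ under $P_0$ and at most $1/16$ under $P_\zeta$. Pinsker's inequality gives $\mathrm{KL}(P_0\|P_\zeta)\ge1$.

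Fix $\omega$. A worker's actions depend only on its own sign and the transcript so far. The sign vectors producing a given transcript thus form a product set. This set fixes precisely the *pivotal* signs, those whose flip changes the transcript. Call their index set $\mathcal P$. The likelihood ratio of $P_0$ to $P_\zeta$ is then $\prod_{m\in\mathcal P}(1+\zeta s_m)^{-1}$.

The event $\{m\in\mathcal P\}$ is unchanged by flipping $s_m$. Therefore
$$1\le\mathrm{KL}(P_0\|P_\zeta)=-\tfrac12\ln(1-\zeta^2)\,\mathbb E_0|\mathcal P|\le\zeta^2\,\mathbb E_0|\mathcal P|.$$

If $m$ is pivotal, its two runs first differ in an action of $m$, taken after its data begin to depend on $s_m$. At least one of these two actions is an upload. The required expectation is thus at least $\mathbb E_0|\mathcal P|/2\ge N/512$. ∎

## B Proofs of Theorems 1 and 2

### B.1 Upper bound

By (6) and step 5,
$$\nabla^k-\bar g^k=(\nabla^{k-2^j}-\bar g^{k-2^j})+\Big(X^k-\sum_my_m^k\Big).$$
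The last term has conditional mean zero, so the second moments add. After at most $J$ steps, this recursion reaches a multiple of $2^J$, where the error is zero. Lemma 1 now gives (2).

The best schedule may depend on future coins, so we cannot insert it directly into Lemma 2. Instead, let $S_c$ be a smallest set with $T_c\le2\delta$, breaking ties in a fixed order. This set is determined when the cell ends.

Consider any valid schedule and a cell $c=(a,b]$. A worker with no scheduled upload in $c$ has $\hat g_m^a=\hat g_m^b$. By (3) at times $a$ and $b$, the norms $\|x_m^c\|$ of these workers sum to at most $2\delta$. Hence $|S_c|$ is at most the number of scheduled uploads in $c$.

The cells of a tier are disjoint and exclude time $0$. So $\sum_c|S_c|\le Q(U^\star-M)$ on every run. Lemma 2 with $\chi=2$ completes the proof. ∎

### B.2 Lower bound

The idea is that a scheduler can upload each worker's final value at once, whereas a protocol learns it in $r$ stages.

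**The sequence.** Set
$$r=\lfloor\tfrac13\log_3\ln M\rfloor,\quad n_1=2^{12}A^3\lceil\ln M\rceil^2,\quad n_{i+1}=n_i^3,\quad c_i=\frac{\delta}{4Arn_i}.$$
Let $G=\lfloor M/A\rfloor$ and $K=2G$. For large $M$, we have $2^r<n_1$ and
$$\ln n_{r+1}=3^r\ln n_1\le4(\ln M)^{5/6}\le\ln G.$$

Form $G$ groups of $A$ workers, numbered from $0$. Any remaining workers always hold $0$. At iteration $k$, group $u$ has *age* $k-u$.

Each grouped worker has independent uniform signs $s_{m,1},\dots,s_{m,r}$, which it learns only through its data. Its value $g_m^k/M$ is defined as follows.

- At ages at most $0$, it is $0$.
- At ages $1,\dots,2^r$, it runs through all numbers $\sum_i\pm c_i$ in a fixed order.
- At larger ages, it is $\sum_{i:\,n_i\le\text{age}}s_{m,i}c_i$.

**A cheap schedule.** After time $0$, upload each worker once, when the enumeration reaches its final value. Since $\sum_{l\ge i}c_l\le2c_i$, a worker's contribution to (3) is:

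- at most $4c_1$ at ages in $[1,n_1)$;
- at most $2c_i$ at ages in $[n_{i-1},n_i)$, for $2\le i\le r$;
- zero otherwise.

At most $A$ workers have each age. The left side of (3) is therefore at most $4A\sum_in_ic_i=\delta$. Thus $U^\star\le2M$ and $U^\star+AK\le4M$.

**The protocol's cost.** Fix $i\le r$ and put $q=n_{i+1}/2$. Form $\lfloor G/q\rfloor\ge G/(2q)$ disjoint batches of $q$ consecutive groups.

For one batch, consider the iteration when its youngest group has age $n_i$. All its workers then have ages in $[n_i,n_{i+1})$. The average $\bar g^k$ equals $c_i\sum_{m\in\text{batch}}s_{m,i}$ plus a term determined by the other signs.

Put those other signs into $\omega$, and apply Lemma 3 with $\rho=c_i\sqrt{Aq}$. Its accuracy hypothesis holds because $n_i\ge32A^3r^2$ implies $\rho\ge A\delta$. In expectation, at least
$$2^{-10}Aq-1\ge2^{-11}Aq$$
workers of the batch upload at an age in $[n_i,n_{i+1})$.

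These age ranges are disjoint for different $i$. Summing over batches and stages gives at least $2^{-12}rAG\ge2^{-13}rM$ expected uploads. Some fixed choice of signs attains this average. Since $r=\Omega(\log\log M)$, the theorem follows. ∎

## C Proof of Theorem 3

**Upper bound.** Call an upload by $m$ at iteration $k$ *initial* if $m$ made no earlier upload of the same tier inside $I_k$. The block of every upload contains the block of an initial upload by the same worker. A block lies in at most $J$ blocks, so $U'$ is at most $J$ times the number of initial uploads.

Let $S_k$ attain $\nu(a^k)$. Let $A_k$ contain the workers outside $S_k$ whose upload would be initial. They satisfy $\|y_m^k\|=a_m^k$, and
$$U'\le J\sum_k\big(|S_k|+U_k(A_k)\big).$$
Applying (7) with $\lambda=1/J$ gives
$$\mathbb EU'\le\frac{\mathbb EU'}2+\frac K8+144J^3\,\mathbb E\,\mathcal C(g).$$
Rearranging and adding the full uploads proves the first claim.

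**Lower bound.** Fix a level $j$. We construct a random member of $\mathcal D(g)$ that forces uploads in every block of this level. Blocks with $a^k=0$ can be ignored.

For each other block, choose $\tau>0$ such that $b_m^k:=\min\{a_m^k,\tau\}$ satisfies $\tau\sum_mb_m^k=\delta^2$. Such a $\tau$ exists by continuity. Then $\sum_m(b_m^k)^2\le\delta^2$. At most $\delta^2/\tau^2$ workers have $a_m^k\ge\tau$. Taking these workers as $S$ gives
$$\nu(a^k)\le2\Big(\sum_mb_m^k/\delta\Big)^2.\tag{9}$$

For $b_m^k>0$, round it down to a number $c_m^k$ of the form $2^n$, $n\in\mathbb Z$. Give each worker one real register for each such number, initially zero.

During $I_k$, worker $m$ moves the register labeled $c=c_m^k$ from its old value to $cs_m^k$, where $s_m^k$ is a fresh uniform sign. By time $i$, it has completed the fraction
$$\min\Big\{1,\ \max_{k-2^j\le l\le i}\frac{\|g_m^l-g_m^{k-2^j}\|}{Mc}\Big\}$$
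of the move. This fraction equals one at $i=k$. Registers otherwise stay fixed. Define
$$f_m^i=g_m^0+\frac M8\,(\text{sum of worker }m\text{'s registers at time }i)\,e.$$

To check that $f\in\mathcal D(g)$, take any time interval, and let $o$ be worker $m$'s oscillation on it divided by $M$.

- The interval meets at most two blocks partially. Each changes the register sum by at most $2o$.
- The complete blocks in between affect only registers with $c\le o$. Each such register has net change at most $2c$, giving at most $4o$ in total.

The register sum thus changes by at most $8o$, as required.

At time $k$, the average of $f$ is $\sum_mc_m^ks_m^ke/8$ plus a term determined by other signs. Apply Lemma 3 with $\rho=\delta$ and weights $c_m^k/8\ge b_m^k/16$. By (9), a protocol accurate on $\mathcal D(g)$ makes at least $2^{-19}\nu(a^k)-1$ expected uploads during $I_k$.

The blocks of level $j$ are disjoint, so
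$$\sum_{k\text{ of level }j}\big(2^{-19}\nu(a^k)-1\big)\le\mathrm{OPT}(g).$$
Summing over the $J$ levels finishes the proof. ∎

## D Proof of Theorem 4

The map $\theta\mapsto\theta-\alpha\nabla\mathcal L(\theta)$ is $(1-\alpha\mu)$-Lipschitz. Each run perturbs it by at most $\alpha\delta$ per step in root mean square. Each therefore stays within $\delta/\mu$ of gradient descent.

Let $\vartheta^k$ be the run of $\mathcal S$, and let $S_c$ contain the workers scheduled in $c=(a,b]$. These sets are deterministic. Validity and smoothness give
$$T_c\le2\delta+L\|\theta^a-\vartheta^a\|+L\|\theta^b-\vartheta^b\|.$$
Now apply Lemma 2 with $\chi=2+4L/\mu$ and $\sum_c|S_c|\le Q(|\mathcal S|-M)$. ∎

## E Proof of Theorem 5

Let $\Gamma=\sum_{k<K}\mathbb E\|\theta^{k+1}-\theta^k\|^2$. Assumption 1 implies that every $\mathcal L_m$ is $L$-smooth.

**Gradient error.** Put $z_m^k=g_m^k-\nabla\mathcal L_m(\theta^k)$. By (8), $z_m^k=\sum_{i\le k}(1-\gamma)^{k-i}w_m^i$, where the $w_m^i$ are martingale differences, orthogonal across workers and iterations. Their second moments are at most
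$$u_0=M\varepsilon^2,\qquad u_i=\frac2B\big(\gamma^2\sigma^2+L^2\,\mathbb E\|\theta^i-\theta^{i-1}\|^2\big)\quad(i\ge1).$$
Since $\gamma\sigma\le\varepsilon$ and $M\gamma B=1$, the average $\bar z^k$ satisfies
$$\sum_k\mathbb E\|\bar z^k\|^2\le K\varepsilon^2+\frac1{M\gamma}\sum_{i\ge1}u_i\le3K\varepsilon^2+2L^2\Gamma.$$
Projection does not increase the distance to $\nabla\mathcal L(\theta^k)$. By (2), $d^k:=\tilde\nabla^k-\nabla\mathcal L(\theta^k)$ therefore satisfies $\sum_k\mathbb E\|d^k\|^2\le8K\varepsilon^2+4L^2\Gamma$.

**Momentum error.** Let $q^k=h^{k+1}-\nabla\mathcal L(\theta^k)$, so $q^0=d^0$. For $k\ge1$, convexity gives
$$\|q^k\|^2\le\beta_1\|q^{k-1}\|^2+2(1-\beta_1)\|d^k\|^2+\frac{2L^2}{1-\beta_1}\|\theta^k-\theta^{k-1}\|^2.$$
Hence $\sum_k\mathbb E\|q^k\|^2\le C_1(K\varepsilon^2+L^2\Gamma)$, with $C_1=16/(1-\beta_1)^2$.

**Descent.** Let $\eta=(1-\beta_1)/(8L)$ and $\kappa=\sqrt{1+\sigma^2/\epsilon_0}$. The entries of $\hat v^k$ lie in $[0,\sigma^2]$. So the diagonal stepsize matrix $P$ in (4) has entries in $[\eta/\kappa,\eta]$. Writing $h=h^{k+1}$ and $\nabla\mathcal L=\nabla\mathcal L(\theta^k)$, we have
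$$2\langle\nabla\mathcal L,Ph\rangle=\|\nabla\mathcal L\|_P^2+\|h\|_P^2-\|q^k\|_P^2,\qquad \|h\|_P^2\ge\|Ph\|^2/\eta.$$
Summing the smoothness inequality gives
$$\frac\eta\kappa\sum_k\mathbb E\|\nabla\mathcal L(\theta^k)\|^2+\Big(\frac1\eta-L-C_1\eta L^2\Big)\Gamma\le2\Delta+C_1\eta K\varepsilon^2.$$
The coefficient of $\Gamma$ is at least $1/(2\eta)$, and $\Delta\le K\varepsilon^2/L$. This proves the convergence claim and shows that $\Gamma=O(K\varepsilon^2/L^2)$. The sample count follows from the batch sizes.

**Uploads.** The function $\nu$ is monotone. Taking the union of minimizing sets shows that $\nu(a+a')\le2\nu(a)+2\nu(a')$. We can therefore treat the true gradients and the errors $z_m^k$ separately.

For the true gradients, put $x=L\|\theta^k-\theta^{k-2^j}\|/\varepsilon$. Then $\nu\le\min\{M,x^2\}\le\sqrt Mx$. In expectation, one level contributes at most $\sqrt ML\sqrt{K\Gamma}/\varepsilon=O(\sqrt MK)$.

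For the errors, $\nu\le(M\varepsilon^2)^{-1}\sum_m\|z_m^k-z_m^{k-2^j}\|^2$. As a function of $k$, the coefficient of $w_m^i$ in $z_m^k$ lies in $[0,1]$ and has total variation at most $2$. By orthogonality, one level contributes at most $2\sum_iu_i/\varepsilon^2=O(M+K)$.

Thus $\mathbb E\,\mathcal C(g)=O(J(M+\sqrt MK))$, and Theorem 3 applies. ∎

## F Proofs of the propositions and limits of the benchmark

### F.1 Proof of Proposition 1

Let $\lambda_+=2\sqrt c$, $\lambda_-=\sqrt c/2$ and $R=3/\lambda_-$. A sample consists of a uniform sign $s$ and an independent $\zeta$ uniform on $[-1,1]$. Set
$$\nabla\ell(\theta;s,\zeta)=\lambda_s\operatorname{clip}_{[-2R,2R]}(\theta)+s+\zeta.$$
The expected loss is smooth and convex, with minimizer $0$. Start from $\theta^0=h^0=0$, with an upload at iteration $0$.

**The iterates stay unclipped.** Each step has size $O(\alpha)$. When $|\theta|\ge R$, every sample gradient has the sign of $\theta$ and magnitude at least one. The gradient in use is at most one iteration old. So in this region the step points toward zero after a number of iterations independent of $K$. Hence $|\theta^k|\le R+O(\alpha)<2R$ for large $K$.

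**The stored sample is biased.** The term $\zeta$ cancels in (5). The momentum is an affine function, with positive slope, of the most recently uploaded $\zeta$. Steps are therefore almost surely nonzero, and at age one the test fires exactly when $s=+1$. At age two an upload is forced.

It follows that, for $k\ge1$, the sample in use has sign $+1$ exactly when $s^k=+1$ or $s^{k-1}=+1$. This has probability $3/4$. The selection depends only on the signs, so
$$\mathbb E\nabla^k\ge\tfrac12-\lambda_+\mathbb E|\theta^k|-O(\alpha).\tag{10}$$

**The bias persists.** By (4),
$$\sum_{k<K}\nabla^k=O(1)+\frac1\alpha\sum_{k<K}\sqrt{\epsilon_0+\hat v^{k+1}}\,(\theta^k-\theta^{k+1}).$$
The square roots are bounded and nondecreasing, and the iterates are bounded. Summation by parts shows that the right side is $O(\sqrt K)$.

Averaging (10) gives $K^{-1}\sum_k\mathbb E|\theta^k|\ge1/(2\lambda_+)-o(1)$. Since $|\nabla\mathcal L(\theta^k)|\ge\lambda_+|\theta^k|/2$, Jensen's inequality completes the proof. ∎

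### F.2 Proof of Proposition 2

Apply Lemma 3 to the signs of one iteration, with $a_m=\sigma/M$, $\rho=2\delta$, and the earlier signs included in $\omega$. Under i.i.d. signs, $\bar g^k$ is within $\sigma/\sqrt M\le\delta$ of its mean in root mean square. Either accuracy assumption thus implies the hypothesis of the lemma. ∎

### F.3 Limits of the benchmark

**Cancellations cannot be credited to the schedule.** In Proposition 2, take $\sigma^2=M\delta^2/(8\ln(2MK^2))$. Hoeffding's inequality gives $\max_k\|\bar g^k\|\le\delta/2$, except with probability at most $1/(MK)$.

Outside this exceptional event, the initial $M$ uploads alone keep the norm of the average error at most $\delta$. There are at most $MK$ uploading pairs $(m,k)$, so the event contributes at most one to their expected number. Hence every $\delta$-accurate protocol makes $\Omega(MK/\log(MK))-K-1$ expected uploads on some nonexceptional sequence.

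**An additive term is needed.** Let $M\ge9$ and $g^0=0$. At each $k\ge1$, give one uniformly random worker the vector $M\delta e$ and give the others $0$. Then $U^\star=M$.

Suppose a $\delta$-accurate protocol makes an upload in iteration $k$ with probability $\pi$. Choose nine distinct workers at random, keeping the same past and coins. With probability at least $1-9\pi$, each of their nine single-worker inputs produces no upload in that iteration.

In that event, giving the vector to all nine workers also produces no upload, and the output is the same. The two averages differ by $8\delta$, so one of the two errors is at least $4\delta$. By (2), this has probability at most $2/16$. Thus $\pi\ge7/72$, and $\mathbb EU=\Omega(K)$.
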